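# It Is Undecidable Whether Enough Hidden Units Remove the Local Minima of a Recursive Neural Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

A classical way of dealing with local minima is to compute from the training set a number of hidden units beyond which every local minimum of the error is global. For recursive neural networks on graphs with categorical labels, Gori and Sperduti proposed an algorithm of this kind, based on an index called the reduction pointer. This paper establishes a limit on all such algorithms.

We consider tanh networks with one-hot labels and the quadratic threshold-LMS error. From any Turing machine we construct a training set of four trees of height three, which can be loaded with zero error and has reduction pointer at most four. If the machine does not halt, every local minimum is global for every number $n\ge4$ of hidden units. If it halts, sub-optimal (non-strict) local minima exist for all sufficiently large $n$. The numbers of labels and pointers depend on the machine, and the proof relies on the theorem MIP\* = RE. Thus the reduction pointer is not a valid bound, and no sound algorithm can return a bound for every training set that has one. Four trees are needed: for at most three distinct trees, twice the total number of nodes is always a valid bound.

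*Key words:* Recursive Neural Networks, Loading Problem, Local Minima, Undecidability.

## 1 Introduction

When training stops at a poor solution, the usual remedy is to add hidden units. A theory of this remedy should tell us, by inspecting the examples, whether it eventually removes the sub-optimal local minima, and how many units are enough.

Gori and Sperduti (2005) pursued this programme for recursive networks. Their algorithm manipulates linear constraints on the back-propagated errors and, when it succeeds, returns a number called the *reduction pointer*. Their main theorem asserts that, if a solution with zero error exists, networks with at least that many hidden units have no sub-optimal local minima. The algorithm enlarges the class of problems covered by earlier topological conditions. It is natural to ask whether further refinements could reach every training set for which such a bound exists.

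We prove that they cannot, whatever running time is allowed. No algorithm distinguishes the following two cases, even for training sets of four trees that satisfy the hypotheses of that theorem:

- there is no sub-optimal local minimum at any width $n\ge4$;
- there are sub-optimal local minima at every sufficiently large width.

Moreover, the first width $n\ge4$ at which these minima appear is not bounded by any computable function of the training set.

The results concern tanh units, one-hot labels and the quadratic threshold-LMS error, with no bound on the number of labels or pointers. Local minima are meant in the ordinary sense and need not be strict.

### 1.1 Outline of the main result

The main result is Theorem 5.3. It is reached in five steps.

i) We use four trees of the same shape, whose leaf labels depend on two bits. The target is the parity of the bits.

ii) We show that, with at least four hidden units, *every* sub-optimal local minimum gives the same state to all leaf labels. This lets us prove the absence of local minima as well as their presence.

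iii) Near such a point the error is governed by a quadratic form in the differences between leaf states, up to a term of small rank. Replicating parts of the trees makes that term harmless.

iv) Since the pointer matrices are shared among nodes, the form can express any finite system of inequalities $\|p(X_1,\dots,X_g)\|<1$, where the $p$ are noncommutative polynomials with rational coefficients. The size of the unknown matrices is the number of hidden units.

v) The theorem MIP\* = RE gives systems that are solvable in all large dimensions if a given machine halts, and far from solvable in every dimension otherwise.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 settles the case of three trees and carries out steps i)–iii). Section 5 completes the proof and gives an example in which local minima come and go with the parity of the width. Section 6 draws conclusions.

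## 2 Earlier studies on local minima and hidden units

Gori and Tesi (1992) related the absence of local minima to rank conditions in the back-propagation equations. Poston et al. (1991) and Yu and Chen (1995) used such conditions for networks with about as many hidden units as examples. Frasconi et al. (1997) and Gori and Sperduti (2005) carried the method over to structured data.

The rank conditions hold for almost all weights, but local minima may lie in the exceptional set. Building on Fukumizu and Amari (2000), Petzka and Sminchisescu (2021) constructed sub-optimal local minima in very wide feedforward networks. Ding et al. (2019) did so for a large class of smooth activations, and disproved the theorem of Yu and Chen. They also found a transition in the number of examples, of which our contrast between three and four trees is an analogue. The proof of Gori and Sperduti has the same gap, in the passage from almost all weights to all critical points (their Lemma 5.2). Wide feedforward networks do enjoy weaker properties, such as the absence of spurious valleys or basins (Venturi et al., 2019; Li et al., 2022).

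These counterexamples show that some training sets have no valid bound. They leave open whether the training sets that have one can be recognized.

Complexity results on loading address another question, the existence of suitable weights for a given network. This problem is NP-complete for small threshold networks (Blum and Rivest, 1992), and Wiklicky (1994) derived an unsolvability result for certain recurrent networks from Hilbert's tenth problem. In our instances, weights with zero error can be written down at once.

Our source of undecidability is the theorem of Ji et al. (2020), in the form stated and strengthened by Bowen et al. (2025). Its connection with positivity of noncommutative polynomials is well known; see Mehta et al. (2023). Lemma 5.1 adapts that connection to our needs, treating traces by commutators as in Klep and Schweighofer (2008). We also borrow a standard device: move a local minimum without changing the outputs, and use stationarity at the new point (Fukumizu and Amari, 2000; Laurent and von Brecht, 2018).

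## 3 Learning trees by recursive networks

The inputs are finite labelled positional trees: the children of a node are reached through distinct *pointers*, and any pointer may be absent. Let $\sigma=\tanh$, applied componentwise. A network of width $n$ assigns to a node $v$ with label $a$ the state

$$x_v=\sigma(net_v),\qquad net_v=b_a+\sum_k A_k\,x_{ch_k[v]}. \tag{1}$$

Here $A_k\in\mathbb R^{n\times n}$ and $b_a\in\mathbb R^n$, and absent children contribute zero. For one-hot labels $u_a$, the usual label matrix $B$ gives $b_a=B[u_a;1]$. The map $B\mapsto(b_a)_a$ is linear and onto, so taking the $b_a$ as weights does not affect local minima.

The output on the $l$-th tree is $\sigma(f_l)$, where $f_l=c_0+c^Tx_{\mathrm{root}}$. Its target is $\chi_ld$, with $\chi_l=\pm1$ and $0<d<1$ fixed. The error is the threshold-LMS function of Sontag and Sussmann (1989),

$$E=\sum_l\phi(\chi_lf_l),\qquad \phi(f)=\tfrac12\max\{0,\,d-\sigma(f)\}^2. \tag{2}$$

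The function $\phi$ is continuously differentiable. Near $0$ it is analytic and convex, with $\phi'(0)=-d$. We put $r_l=\partial E/\partial f_l$, so that $E=0$ exactly when all the $r_l$ vanish. The *delta* of a unit at a node is the derivative of $E$ with respect to its net input there.

**Definition 3.1** *A local minimum is sub-optimal if it is not global. An integer $n_0$ is a valid bound for a training set if $E$ has no sub-optimal local minimum at any width $n\ge n_0$.*

If $\omega$ is a local minimum, every sufficiently close weight vector with the same outputs is a local minimum with the same error. We call the passage to such a vector a *neutral move*. Whatever has been proved for all sub-optimal local minima may be applied again after a neutral move.

We recall the procedure of Gori and Sperduti. For each pointer $k$ and each distinct subtree occurring as a $k$-th child, there is an equation saying that the deltas of its parents through $k$ sum to zero. Starting from similar equations for the labels, the procedure adds the equations of one pointer at a time and derives consequences. In particular, a null delta in a tree propagates to all descendants. The cost of a pointer is the number of its equations that are not already implied. The reduction pointer is the largest cost, minimized over the orders of the pointers. The procedure *succeeds* if it derives that all root deltas vanish.

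Below, $\|\cdot\|$ is the Euclidean or operator norm and $\odot$ is the componentwise product. We write $\operatorname{ind}$ for the number of negative eigenvalues of a quadratic form. This number is subadditive and does not increase under linear substitutions.

## 4 The loading problem for three and four trees

With three examples, a valid bound always exists and is easy to compute.

**Theorem 4.1** *Suppose that the training set consists of at most three distinct trees, with $P^*$ nodes in total. If $n\ge2P^*$, every local minimum has $E=0$.*

**Proof:** Let $S$ be the span of all states at a local minimum $\omega$. The *address* of a node is the sequence of pointers leading to it from the root. Complete a basis of $S$ with coordinate vectors. At least $P^*$ of these are used, so we can assign a different one, $e_\alpha$, to each address $\alpha$ that occurs.

Consider the affine space of weights obtained by changing the $A_k$ and $c^T$ while preserving their restrictions to $S$. All net inputs are constant on this space, so the gradient with respect to the $b_a$ is a polynomial on it. By neutral moves this polynomial vanishes near $\omega$, and hence everywhere.

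Choose a point of the space where $A_ke_{\alpha k}=e_\alpha$, where $A_ke_\beta=0$ if $\beta$ does not end in $k$, and where $c^Te_\alpha$ is $1$ for the empty address and $0$ otherwise. The Jacobians of $\sigma$ are diagonal. Therefore a perturbation $e_\alpha$ of a net input reaches the output, to first order, only from the node with address $\alpha$. Differentiating in $b_a$ along $e_\alpha$ gives

$$\sum_{l:\ \text{tree } l\text{ has label }a\text{ at }\alpha}\pi_l(\alpha)=0,\qquad \pi_l(\alpha)=r_l\prod_{\beta\text{ prefix of }\alpha}\sigma'(e_\beta^T\,net_{l\beta}). \tag{3}$$

Suppose $E>0$, and call a tree active if $r_l\ne0$. By (3), every address–label pair of an active tree occurs in another active tree. Since the trees are distinct, there must be three active trees.

Take a shortest address $\alpha$ at which they do not all agree. Two of them, say the first two, have the same label there, and the third has no node there. Thus $\alpha$ has a parent $\alpha'$, where all three agree. The third tree has no nodes below $\alpha$, so the first two have the same subtree at $\alpha$, and hence the same net input. Equation (3) at $\alpha$ now gives $\pi_1(\alpha')+\pi_2(\alpha')=0$. Equation (3) at $\alpha'$ then gives $\pi_3(\alpha')=0$, a contradiction. □

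We turn to four trees. Their leaves have labels $0,1,\dots,m$, and we put

$$\xi_a=\sigma(b_a)-\sigma(b_0),$$

so that $\xi_0=0$. There are $g+1$ shared pointers, with matrices $A_0,\dots,A_g$.

**Definition 4.1** *A switch is a pair of trees $(S^0,S^1)$ of one of two kinds.*

- *In the switch $[a]$, with $a\ge1$, the trees are single leaves labelled $0$ and $a$, respectively.*
- *In the switch $[a,a',a'';k]$, with $k\geq 1$, each tree has a root with a special label $*$ and two leaves, at pointers $0$ and $k$. The leaf labels are $(a',a'')$ in $S^0$ and $(a,0)$ in $S^1$.*

For the second kind, the net inputs at the two roots differ by

$$A_0(\xi_a-\xi_{a'})-A_k\xi_{a''}. \tag{4}$$

**Definition 4.2** *A coupling is an ordered pair of switches. A coupling $([a],[a'])$ is an anchor for $a$. A scheme is a nonempty list of couplings $(S_j,T_j)$ containing an anchor for every $a=1,\dots,m$.*

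*The training set of a scheme consists of four trees $\mathcal U_{st}$, $s,t\in\{0,1\}$, with signs $\chi(s,t)=(-1)^{s+t}$. The root of $\mathcal U_{st}$ has one child $v_j$ for each coupling, and $v_j$ has the two subtrees $S_j^s$ and $T_j^t$. The root and each $v_j$ have labels of their own. The edge into $v_j$ and the two edges leaving it have pointers of their own, with matrices $W_j$, $P_j$ and $Q_j$, respectively.*

We regard $f$, $r$, states, net inputs and deltas as functions of $(s,t)$. Orthogonality of such functions is meant in $\mathbb R^4$. We write $\Delta u=\sum_{s,t}\chi(s,t)u(s,t)$, and denote the net input of the root by $z$.

**Lemma 4.1** *For every scheme and every $n\ge2$, there are weights with $z_1=\chi$ and $E=0$. The procedure of Gori and Sperduti succeeds, and the reduction pointer is at most $4$.*

**Proof:** Take an anchor $([a],[a'])$ and make $\xi_a$ and $\xi_{a'}$ nonzero. Its units can then receive arbitrary affine functions of $(s,t)$ as net inputs. The function $\sigma(s+t)-\sigma(s+t-2)$ equals $\sigma(2)$ when $s=t$, and $2\sigma(1)\ne\sigma(2)$ otherwise. So $\chi$ is an affine function of two states, and we can arrange $z_1=\chi$. Taking $c_0=0$ and $c$ a large positive multiple of $e_1$ gives $E=0$.

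The four subtrees at this anchor are distinct. The pointer from the root to the anchor therefore has four equations, each saying that one root delta vanishes. If this pointer is processed first, all deltas are derived to be zero and the remaining pointers cost nothing. □

**Lemma 4.2** *At a local minimum, the delta $\delta$ of any unit $\mu$ of an anchor $v_j$ is a multiple of $\chi$.*

**Proof:** Let the anchor be $([a],[a'])$. Stationarity in the bias of the unit gives $\sum\delta=0$. Stationarity in row $\mu$ of $P_j$ then gives $(\delta(1,0)+\delta(1,1))\,\xi_a=0$.

If $\xi_a=0$, add $\varepsilon e_1^T$ to this row and compensate in the bias. This move preserves all net inputs. It changes the derivative of $E$ in the first component of $b_a$ by $\varepsilon(\delta(1,0)+\delta(1,1))\,\sigma'(b_{a,1})$, which must vanish.

In either case $\delta(1,0)+\delta(1,1)=0$. The same argument for $Q_j$ gives $\delta(0,1)+\delta(1,1)=0$, and the claim follows. □

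**Theorem 4.2** *(Collapse) For every scheme and every $n\ge4$, each sub-optimal local minimum satisfies $\xi_1=\dots=\xi_m=0$ and $f=0$.*

**Proof:** At such a point $r\ne0$, and stationarity in $c_0$ gives $\sum r=0$. If $f$ is constant, this reads $\phi'(f)=\phi'(-f)$, which forces $f=0$ and $r=-d\chi$. Each of the following steps applies to every sub-optimal local minimum.

*Step 1: $c\ne0$.* Otherwise $f$ is constant and all small changes of the weights in (1) are neutral. Hence $\partial E/\partial c_1=-d\,\Delta\sigma(z_1)$ vanishes on an open set of these weights. By analyticity $\Delta\sigma(z_1)$ vanishes identically, contrary to Lemma 4.1.

Now fix an anchor $v_j=([a],[a'])$, with net input $w$. Call its unit $\mu$ *redundant* if $\sigma(w_\mu)$ lies in the span of $1$ and the functions $\sigma(w_\nu)$, $\nu\ne\mu$.

*Step 2: there are at least two redundant units, and if $\mu$ is redundant and $c_i\ne0$, then*

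$$r\,\sigma'(z_i)\,\sigma'(w_\mu)\ \text{ is a nonzero multiple of }\chi. \tag{5}$$

The delta $\lambda=c_i\,r\,\sigma'(z_i)$ is nonzero. By stationarity in the incoming weights of root unit $i$, it is orthogonal to $1$ and to all state components of the children of the root. The states of the non-redundant units, together with $1$, are linearly independent. So at most two units are non-redundant, and at least $n-2\ge2$ are redundant.

For redundant $\mu$, choose $\eta$ with $\eta_\mu=1$ and $\eta^T\sigma(w)$ constant. Add $\varepsilon\eta^T$ to row $i$ of $W_j$ and compensate in the root bias. This neutral move changes the delta of $\mu$ by $\varepsilon\lambda\sigma'(w_\mu)$. Lemma 4.2, applied before and after the move, gives (5).

*Step 3: if $c_i\ne0$, then $z_i$ is constant.* Put $y=\sigma(z_i)$ and $h(y)=(1-y^2)\operatorname{artanh}y$. Stationarity in $c_0$ and $c_i$, and the orthogonality of $\lambda$ to $1$ and $z_i$, show that $r$ is orthogonal to

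$$1,\quad y,\quad y^2,\quad h(y).$$

Since $h'''(y)=-4/(1-y^2)^2$ never vanishes, Rolle's theorem shows that a nontrivial combination of these four functions has at most three zeros in $(-1,1)$. They therefore interpolate arbitrary values at up to four points. It follows that $r$ sums to zero on each level set of $z_i$.

By (5), all values of $r$ are nonzero, with the signs of $\chi$ or of $-\chi$. Each level set thus contains a positive and a negative example. Hence $z_i$ depends on at most one of the two bits.

Suppose it is not constant, and add $\varepsilon$ to its bias. The old state is an affine function of the new one, with coefficients tending to those of the identity as $\varepsilon\to0$. A small correction of $c_i$ and $c_0$ makes the move neutral. Comparing (5) before and after, we find that $\sigma'(z_i+\varepsilon)/\sigma'(z_i)$ is independent of $(s,t)$ for all small $\varepsilon$. Its derivative at $\varepsilon=0$ is $-2\sigma(z_i)$, a contradiction.

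Consequently $f$ is constant, so $f=0$ and $r=-d\chi$.

*Step 4: every redundant unit $\mu$ is constant.* By (5) and Step 3, $\sigma'(w_\mu)$ is constant, and so is $|w_\mu|$. Write $w_\mu=\alpha_0+\alpha_1s+\alpha_2t$. Then $0=\Delta(w_\mu^2)=2\alpha_1\alpha_2$. If $w_\mu$ is not constant, it therefore takes two opposite values according to one bit.

In that case, add $\varepsilon$ to its bias. As in Step 3, small corrections of column $\mu$ of $W_j$ and of the root bias make the move neutral. The unit remains redundant, since its new state is an affine function of the old one. But $|w_\mu+\varepsilon|$ is not constant, a contradiction.

*Step 5: $\xi_a=0$.* Take two redundant units $\mu,\nu$. They are constant, so their outgoing weights can be changed neutrally by compensating in the root bias. The vector $c\odot\sigma'(z)$ is nonzero and independent of $(s,t)$. We may thus assume that components $\mu$ and $\nu$ of $W_j^T(c\odot\sigma'(z))$ are nonzero.

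If $\xi_a\ne0$, we can change $P_j$ and the bias of $v_j$ so as to add $s\alpha$ to $w_\mu$ and $s\beta$ to $w_\nu$. The values $f(0,t)$ remain zero. By Step 3, both values $f(1,t)$ become the same smooth function $F(\alpha,\beta)$. It vanishes at the origin, where both its partial derivatives are nonzero.

By the implicit function theorem, $F$ has arbitrarily small zeros with $\alpha\ne0$ and $\beta\ne0$. These give neutral moves. Afterwards the states of $\mu$ and $\nu$ are nonconstant functions of $s$, so each is an affine function of the other. Both units are then redundant and nonconstant, contrary to Step 4. Since every $a$ has an anchor, the theorem follows. □

Call the weights *collapsed* if $\xi=(\xi_1,\dots,\xi_m)=0$. We use $\xi$ as coordinates in place of $b_1,\dots,b_m$, and expand in $\xi$ with the other weights fixed.

At a collapsed point the net inputs of the root and of $v_j$ are constants $\bar z$ and $\bar w^j$. Let $L_j\xi$ be the linear part of the state of $S_j^1$ minus that of $S_j^0$, and define $L_j'\xi$ likewise for $T_j$. For a switch $[a]$ this is $\xi_a$. For a switch of the second kind it is (4), multiplied by a positive diagonal matrix. Put

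$$K_j=-P_j^T\operatorname{diag}\!\big(\sigma''(\bar w^j)\odot W_j^T(c\odot\sigma'(\bar z))\big)Q_j,\qquad \mathcal Q(\xi)=\sum_j(L_j\xi)^TK_j(L_j'\xi).$$

Suppose $u=u_0+su_1+tu_2+st\,u_3$, where $u_0-\bar u$, $u_1$ and $u_2$ are $O(\|\xi\|)$ and $u_3=O(\|\xi\|^2)$. Taylor's formula gives

$$\Delta\sigma(u)=\sigma'(\bar u)u_3+\sigma''(\bar u)u_1u_2+O(\|\xi\|^3).$$

We apply this first at the $v_j$, where $u_3=0$, obtaining $\Delta z=O(\|\xi\|^2)$. Applying it next at the root gives

$$-\Delta f=\mathcal Q(\xi)-\sum_ic_i\sigma''(\bar z_i)\big(z_i(1,0)-z_i(0,0)\big)\big(z_i(0,1)-z_i(0,0)\big)+O(\|\xi\|^3). \tag{6}$$

**Lemma 4.3** *(a) At a collapsed local minimum with $f=0$, we have $\operatorname{ind}\mathcal Q\le3n$.*

*(b) Any prescribed matrices $A_0,\dots,A_g$ and $K_j$ occur at a collapsed point with $f=0$ and $c=(1,\dots,1)^T$, at which the linear parts for switches of the second kind are exactly (4). If $\mathcal Q$ is positive definite, this point is a local minimum with $E=2d^2$.*

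**Proof:** (a) Restrict $\xi$ to the subspace on which the linear parts of $z(0,0)$, $z(1,0)$ and $z(0,1)$ vanish. Its codimension is at most $3n$. On it, $z-\bar z$ and $f$ are $O(\|\xi\|^2)$ for all four examples. By (2) and (6),

$$E=2d^2+d\,\mathcal Q(\xi)+O(\|\xi\|^3).$$

Hence $\mathcal Q\ge0$ on this subspace.

(b) Let the leaf labels and the label $*$ have zero biases, and let every component of the bias of $v_j$ be $1$. Take $W_j=P_j=I$, $Q_j=-K_j/\sigma''(1)$, $c=(1,\dots,1)^T$ and $c_0=0$. Choose the root bias so that $\bar z=0$. This gives the required point.

By (6), $\Delta f$ and its gradient in $\xi$ vanish at every collapsed point. At our point $\sigma''(\bar z)=0$, so the quadratic part of $-\Delta f$ is $\mathcal Q$. If this is positive definite, the Hessian of $-\Delta f$ in $\xi$ stays positive definite when all the weights vary slightly. Thus $-\Delta f\ge0$ in a full neighbourhood. The convexity of $\phi$ near $0$ now gives $E\ge2d^2-d\,\Delta f\ge2d^2$. □

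## 5 Trees that encode matrix inequalities

Let $\mathcal P=\{p_1,\dots,p_N\}$ be a finite set of polynomials with rational coefficients in noncommuting variables $X_1,\dots,X_g$, with $g\ge1$. Only their singular values will matter, so we may assume that $0\in\mathcal P$ and $\mathcal P=-\mathcal P$. Let $q$ be a common denominator of the coefficients.

When the $A_k$ are invertible, put $X_k=A_0^{-1}A_k$. The vanishing of (4) is then the equation

$$\xi_a-\xi_{a'}=X_k\xi_{a''}. \tag{7}$$

Recall that $\xi_0=0$. Given earlier variables $\eta,\eta'$, one such equation can define a new variable as $X_k\eta$, as $X_1^{-1}\eta$, or as $\eta\pm X_1\eta'$. Combining these operations gives sums and differences. Starting from free inputs $\xi_1,\dots,\xi_N$, we can therefore write a finite program of equations (7), each defining a new variable, which computes

$$\xi_u=q\sum_h\big(I+p_h(X)\big)\xi_h,\qquad \xi_{u'}=q\sum_h\big(I-p_h(X)\big)\xi_h. \tag{8}$$

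The program depends only on $\mathcal P$. We add one further variable $\xi_e$, which it does not use.

**Definition 5.1** *A block consists of the following couplings:*

1. *for each equation (7) of the program, the switch $[a,a',a'';k]$ coupled with itself;*
2. *the coupling $([u],[u'])$;*
3. *the couplings $([h],[h'])$ for $1\le h<h'\le N$;*
4. *the couplings $([a],[e])$ for all variables $\xi_a$, $a\neq0$, of the block, including $\xi_e$.*

*The training set $\mathcal L(\mathcal P,M)$ is that of the scheme made of $M$ copies of the block. The copies share the labels $0$ and $*$ and the pointers $0,\dots,g$. Their other leaf labels are disjoint.*

Thus $\mathcal Q$ is a direct sum of $M$ forms, one for each block.

**Theorem 5.1** *Consider $\mathcal L(\mathcal P,M)$ at a width $n\ge4$.*

*(a) If some real $n\times n$ matrices $X_1,\dots,X_g$ satisfy $\|p(X)\|<1$ for all $p\in\mathcal P$, then there is a sub-optimal local minimum. At this minimum all four outputs are zero and no component of $c$ is zero.*

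*(b) If there is a sub-optimal local minimum, then there are real $n\times n$ matrices such that every $p(X)$, $p\in\mathcal P$, has at most $3\lfloor3n/M\rfloor$ singular values greater than $1$.*

**Proof:** (a) After a small perturbation, the $X_k$ are invertible. Put $A_0=I$ and $A_k=X_k$, and choose the $K_j$ in each block as follows. Let $V$ be the subspace on which the program equations hold and $\xi_e=0$. It is parametrized by $\xi_1,\dots,\xi_N$.

Give the second type of coupling the matrix $I$. On $V$ it contributes the scalar product of the two vectors (8). Choose the matrices of the third type to cancel all terms involving two different inputs. What remains on $V$ is the positive definite form

$$q^2\sum_h\big(\|\xi_h\|^2-\|p_h(X)\xi_h\|^2\big).$$

Give the matrix $\Lambda I$ to the couplings of the first type and to $([e],[e])$, and zero to the remaining ones. These contribute $\Lambda$ times a positive semidefinite form with kernel $V$. By compactness of the unit sphere, the total is positive definite for large $\Lambda$. Lemma 4.3(b) gives a local minimum, which is sub-optimal by Lemma 4.1.

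(b) By Theorem 4.2, the minimum is collapsed and has $f=0$. The set of such points is parametrized freely by the weights other than $c_0,b_1,\dots,b_m$, and small moves within it are neutral. On this set consider $\det A_0,\dots,\det A_g$, and $\det(K_j+K_j^T)$ for the couplings of the second type. These functions are analytic, and none is identically zero by Lemma 4.3(b). We may therefore assume that they are all nonzero.

By Lemma 4.3(a), the form of some block has index at most $\nu=\lfloor3n/M\rfloor$. Let $K$ be the matrix of its coupling of the second type, and put $S=(K+K^T)/2$. Restrict the form to the subspace of $V$ where all inputs except $\xi_h=\eta$ vanish. Writing $p=p_h(X)$, we obtain

$$q^2\,\eta^T(I+p)^TK(I-p)\eta,$$

which has index at most $\nu$. Taking $p=0$ gives $\operatorname{ind}S\le\nu$. Adding the forms for $p$ and $-p$ gives $\operatorname{ind}(S-p^TSp)\le2\nu$.

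Since $S$ is invertible, its absolute value $|S|$ is positive definite. Moreover, $|S|-S$ is positive semidefinite of rank at most $\nu$. Hence

$$\operatorname{ind}\big(|S|-p^T|S|\,p\big)\le3\nu.$$

Put $X_k'=|S|^{1/2}X_k|S|^{-1/2}$. The last matrix is congruent to $I-p_h(X')^Tp_h(X')$. So each $p_h(X')$ has at most $3\nu$ singular values greater than $1$. □

We now state the external result that we need. A *game* consists of a finite set of questions, a set of answers $\{1,\dots,\alpha\}$ with $\alpha\ge2$, a rational probability distribution $\rho$ on pairs of questions, and a predicate $D(\theta,\theta',a,a')\in\{0,1\}$. A *synchronous strategy* assigns to each question $\theta$ orthogonal projections $\Pi_1^\theta,\dots,\Pi_\alpha^\theta$ summing to the identity, all on one finite-dimensional complex space. With $\tau$ the normalized trace, its losing probability is

$$\sum_{\theta,\theta',a,a'}\rho(\theta,\theta')\big(1-D(\theta,\theta',a,a')\big)\,\tau\big(\Pi_a^\theta\Pi_{a'}^{\theta'}\big).$$

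**Theorem 5.2** *(Ji et al., 2020; for this form see Bowen et al., 2025, Theorem 1.1) From a Turing machine one can compute a game with the following properties. If the machine halts, some synchronous strategy has losing probability $0$. Otherwise every synchronous strategy has losing probability at least $1/2$.*

**Lemma 5.1** *From a Turing machine one can compute a finite set $\mathcal P$ of noncommutative polynomials with rational coefficients, and an integer $\kappa\ge1$, with the following properties.*

*(a) If the machine halts, then for all sufficiently large $n$ there are real $n\times n$ matrices with $\|p(X)\|<1$ for all $p\in\mathcal P$.*

*(b) If it does not halt, then for every $n$ and all real $n\times n$ matrices, some $p(X)$ has more than $n/\kappa^2$ singular values greater than $1$.*

**Proof:** Take the game of Theorem 5.2. Let $\psi(x)=\prod_{a=1}^\alpha(x-a)$, and let $\ell_1,\dots,\ell_\alpha$ be the Lagrange polynomials for the points $1,\dots,\alpha$. Synchronous strategies correspond to Hermitian matrices $H_\theta$ with $\psi(H_\theta)=0$, through $\Pi_a^\theta=\ell_a(H_\theta)$. The losing probability is $\tau(G(H))$, where

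$$G(H)=\sum_{\theta,\theta',a,a'}\rho(\theta,\theta')\big(1-D(\theta,\theta',a,a')\big)\,\ell_a(H_\theta)\,\ell_{a'}(H_{\theta'}).$$

Our variables are the $H_\theta$ and two further matrices $Y,Z$. The set $\mathcal P$ consists of

$$\frac{H_\theta}{\alpha+1},\quad Y,\quad Z,\quad \kappa\,\psi(H_\theta),\quad \frac{\kappa}{\kappa+1}\big(2\ell_a(H_\theta)-I\big),\quad 4\big(G(H)+YZ-ZY\big), \tag{9}$$

for all $\theta$ and $a$. The integer $\kappa$ is chosen in part (b).

(a) Take a strategy that never loses. For orthogonal projections, $\tau(\Pi\Pi')\ge0$, with equality only if $\Pi\Pi'=0$. Hence $G(H)=0$. Regarding the complex space as a real one, we obtain real symmetric matrices with the same properties, of some size $n_1$.

For $n\ge4n_1$, take $\lfloor n/n_1\rfloor$ copies of these matrices, and put $H_\theta=1$ on the remaining coordinates. Then $G(H)$ is diagonal. It is zero on the copies and equals some $\gamma\in[0,1]$ on the remaining coordinates.

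Group each remaining coordinate with four coordinates of the copies, using disjoint groups. On a group, $G(H)=\operatorname{diag}(\gamma,0,0,0,0)$. Define there

$$Ye_i=\sqrt{\gamma(5-i)/5}\;e_{i+1}\quad(1\le i\le4),\qquad Ye_5=0.$$

Put $Y=0$ outside the groups, and $Z=Y^T$. Then $G(H)+YZ-ZY$ equals $\gamma I/5$ on the groups and zero elsewhere. All the matrices (9) have norm less than $1$, for any $\kappa$.

(b) Suppose that each matrix (9) has at most $n/\kappa^2$ singular values greater than $1$. Write $\|F\|_2=\tau(F^TF)^{1/2}$. The constants implied below can be computed from the game and do not depend on $n$ or $\kappa$.

We use two facts about a fixed polynomial, both obtained by changing one factor at a time in each monomial. The rank of its change is at most a constant times the largest rank of the changes in its arguments. It is also Lipschitz for $\|\cdot\|_2$ on each ball of the operator norm.

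Truncate the singular values of each $H_\theta$ at $\alpha+1$, and those of $Y$ and $Z$ at $1$. Each variable changes by a matrix of rank at most $n/\kappa^2$. After the truncation, the matrices

$$\psi(H_\theta),\qquad R_{\theta a}=2\ell_a(H_\theta)-I,\qquad G(H)+YZ-ZY$$

have operator norm $O(1)$. All but $O(n/\kappa^2)$ of their singular values are at most $1/\kappa$, $1+1/\kappa$ and $1/4$, respectively. Since commutators have zero trace, it follows that

$$\|\psi(H_\theta)\|_2=O(1/\kappa),\qquad \|R_{\theta a}\|_2\le1+O(1/\kappa),\qquad \tau(G(H))\le\tfrac14+O(1/\kappa).$$

The polynomial $(2\ell_a-1)^2-1$ is divisible by $\psi$, so $\tau(R_{\theta a}^2)=1+O(1/\kappa)$. Therefore

$$\|R_{\theta a}-R_{\theta a}^T\|_2^2=2\|R_{\theta a}\|_2^2-2\tau(R_{\theta a}^2)=O(1/\kappa).$$

Since $H_\theta=\sum_aa\,\ell_a(H_\theta)$, the symmetric part $\bar H_\theta$ of $H_\theta$ satisfies $\|H_\theta-\bar H_\theta\|_2=O(\kappa^{-1/2})$. Hence also $\|\psi(\bar H_\theta)\|_2=O(\kappa^{-1/2})$.

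Round each eigenvalue of $\bar H_\theta$ to a nearest element of $\{1,\dots,\alpha\}$. The distance of a real number $x$ from this set is at most $2^{\alpha-1}|\psi(x)|$. So the rounding changes $\bar H_\theta$ by $O(\kappa^{-1/2})$ in $\|\cdot\|_2$. The result is a synchronous strategy with losing probability at most $1/4+C\kappa^{-1/2}$, for a computable $C$. Choosing $\kappa>16C^2$ contradicts Theorem 5.2. □

We can now prove the main result.

**Theorem 5.3** *For the network (1) with error (2), one can compute from any Turing machine $\mathcal M$ a training set $\mathcal L_{\mathcal M}$ of four trees of height three with the following properties.*

*(a) Zero error is attained at every width $n\ge2$. The procedure of Gori and Sperduti succeeds, with reduction pointer at most $4$.*

*(b) If $\mathcal M$ does not halt, there is no sub-optimal local minimum at any width $n\ge4$.*

*(c) If $\mathcal M$ halts, there is a sub-optimal local minimum at every sufficiently large width.*

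**Proof:** Take $\mathcal P$ and $\kappa$ from Lemma 5.1, and put $\mathcal L_{\mathcal M}=\mathcal L(\mathcal P,9\kappa^2)$. Part (a) is Lemma 4.1. Since $3\lfloor3n/(9\kappa^2)\rfloor\le n/\kappa^2$, part (b) follows from Theorem 5.1(b) and Lemma 5.1(b). Part (c) follows from Theorem 5.1(a) and Lemma 5.1(a). □

**Corollary 5.1** *The following statements hold already for the training sets $\mathcal L_{\mathcal M}$.*

*(a) The existence of a valid bound is undecidable.*

*(b) Suppose that an algorithm may fail to answer, but returns only valid bounds. Then it fails to answer on infinitely many training sets for which $4$ is a valid bound.*

*(c) The least width $n\ge4$ with a sub-optimal local minimum, when it exists, is not bounded by any total computable function of the training set.*

**Proof:** Part (a) is immediate. If (b) failed, we could supply the finitely many missing answers from a table. The algorithm would then answer on $\mathcal L_{\mathcal M}$ exactly when $\mathcal M$ does not halt. But the non-halting machines are not recursively enumerable.

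For (c), suppose that $F$ were such a function. By Theorem 5.3(c), Theorem 5.1(b) and Lemma 5.1(b), $\mathcal M$ would halt exactly when the following holds for some $4\le n\le F(\mathcal L_{\mathcal M})$: there are real $n\times n$ matrices for which every polynomial (9) has at most $n/\kappa^2$ singular values greater than $1$. For each $n$ this is a first-order statement about the real field, and so it is decidable (Tarski, 1951). This would decide halting. □

### 5.1 An example: even and odd widths

Theorem 5.1 also gives explicit examples, which do not depend on Theorem 5.2. Take the single polynomial

$$p(X)=2(X^2+I),$$

together with $0$ and $-p$, and any number $M$ of blocks.

If $n\ge4$ is even, a direct sum of rotations through a right angle satisfies $p(X)=0$. Hence there is a sub-optimal local minimum, and all its output weights $c_i$ are nonzero. In view of Lemma 4.1, this already contradicts Theorem 5.1 of Gori and Sperduti (2005), even under their assumption of no-null coding.

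If $n$ is odd, every real $X$ has a real eigenvalue $\lambda$, so $\|p(X)\|\ge2(\lambda^2+1)>1$. When $4\le n<M/3$, our Theorem 5.1(b) therefore excludes sub-optimal local minima.

Thus, throughout the range $4\le n<M/3$, these four trees give sub-optimal local minima exactly when the number of hidden units is even. The trees have $O(M)$ nodes, and two hidden units suffice to load them.

## 6 Conclusions

For at most three distinct trees, a number of hidden units linear in the size of the data removes all sub-optimal local minima. For four trees, it is undecidable whether any number does so for all larger widths. In particular, every computable sufficient condition, topological or not, must miss training sets for which four hidden units are already a valid bound. The cause is weight sharing: local minimality imposes polynomial inequalities on the shared pointer matrices, and their solvability depends on the size of the matrices.

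The minima that we construct are not strict. We make no claim that barriers separate them from the global minima, or that gradient descent is likely to reach them.

Two questions remain open. Our trees use growing numbers of labels and pointers, and we do not know whether undecidability persists for binary trees or for sequences. Nor do we know whether a valid bound can be computed under the promise that one exists.
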